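# Tight Convergence Rates of Sequential Split Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sequential Split Learning (SSL), $M$ clients take turns performing $K$ stochastic gradient steps, in a fresh random order in each of $R$ rounds. The guarantees of Li and Lyu require a learning rate of order $1/(LMK)$ and are known to be tight only when $R$ is large. Under the same assumptions, we prove better upper bounds, together with lower bounds that hold for every constant learning rate. For general convex objectives they match within a factor $O(\log M)$, for all $M\ge4$, $K$ and $R$. For strongly convex objectives they match within logarithmic factors once $MR$ exceeds the condition number by such factors and the initial error exceeds the noise level. The rate contains a noise term that occurs in neither SGD nor Random Reshuffling, so the recent large-step bounds for Random Reshuffling do not extend to SSL unchanged. We also show that local steps speed up SSL when the clients have similar curvature, in both the convex and the non-convex case.

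## 1 Introduction

In Split Learning and Federated Learning, $M\ge2$ clients jointly solve

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x):=\mathbb E_{\xi\sim\mathcal D_m}f_m(x;\xi).$$

Split Learning divides the model between the clients and a server (Gupta and Raskar, 2018). In its sequential form, SSL, the clients train one after another, whereas in FedAvg (McMahan et al., 2017) they train in parallel. Dividing the model does not change the iterates, so our results also apply to sequential federated learning.

**Motivation.** Li and Lyu (2023) gave the first guarantees for SSL on heterogeneous data. Let $L$ be the smoothness, $D$ the initial distance to a minimizer, $\sigma$ the gradient noise and $\zeta_*$ the heterogeneity. Their general convex rate is

$$\frac{LD^2}{R}+\frac{\sigma D}{\sqrt{MKR}}+\frac{(L\sigma^2D^4)^{1/3}}{(MK)^{1/3}R^{2/3}}+\frac{(L\zeta_*^2D^4)^{1/3}}{M^{1/3}R^{2/3}}.\tag{1}$$

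They later matched the last three terms from below, but only for small learning rates and for $R$ above a threshold that grows with $M$ (Li and Lyu, 2025). They left the case of few rounds open. This case is the usual one in cross-device training, where $M$ is large.

**Our focus: the worst-case rate of SSL.** We ask what the best constant learning rate and the best weighted average of the global models can guarantee, for any number of rounds.

**Update rule of SSL.** Round $r$ starts at the global model $x^r$ and draws an independent uniform permutation $\pi_1,\dots,\pi_M$ of the clients. In this order, each client $\pi_i$ applies $K$ steps

$$x\leftarrow x-\eta\nabla f_{\pi_i}(x;\xi),$$

each with a fresh sample $\xi\sim\mathcal D_{\pi_i}$. We call these $K$ steps a *visit*. The model after the last visit is $x^{r+1}$. The effective learning rate is $\tilde\eta:=MK\eta$.

## 2 Contributions

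**Brief literature review.** To our knowledge, the bounds of Li and Lyu (2023, 2025) are the best available for SSL. Malinovsky et al. (2023) treat a related strongly convex method that makes full passes over the local data.

When $K=1$ and $\sigma=0$, SSL is Random Reshuffling (RR), analyzed at small learning rates by Mishchenko et al. (2020) and Cha et al. (2023). Liu (2026) removed the restriction to small learning rates. He obtained the convex rate in Table 1 for the average of all iterates, a matching lower bound, and a restarted method under quadratic growth. Chen and Zhang (2026) extended the upper bound to the last iterate. Our upper bounds for $K=1$, $\sigma=0$ are therefore essentially known.

For FedAvg, the convex rate was determined by Koloskova et al. (2020) and Patel et al. (2024). Patel et al. (2026) study it under second-order heterogeneity.

**Challenges.** Large-step analyses of RR use the fact that exchanging two clients barely moves the trajectory. This fails when the gradient noise is only assumed to have bounded variance. The noise may depend on the model, the model records who has already been visited, and so the noise can accumulate in directions that the remaining clients never correct. We show that this really happens. We also show that a single client has little influence on the *conditional mean* of the model, and that the remaining fluctuation averages out across rounds.

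**Contributions.**

- We enlarge the admissible learning rate by a factor of order $M/\log M$ in both convex cases. This improves every term of (1) except the statistical term $\sigma D/\sqrt{MKR}$ (Theorem 1).
- We prove matching lower bounds for all constant learning rates and all weights (Theorem 2).
- Under second-order heterogeneity, we determine how much local steps help when the sample losses are convex and smooth. We also improve the non-convex guarantee in this setting (Theorem 3).

## 3 Convergence theory

In this section every $F_m$ is $\mu$-strongly convex, and $\mu=0$ is the general convex case. The function $F$ has a minimizer $x^*$ with value $F^*$, and $\|x^0-x^*\|\le D$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.1 Assumptions

These are the assumptions of Li and Lyu (2023). Part (b) of the last one is needed only for non-convex objectives.

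**Assumption 1.** Each $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2.** For all $m$ and $x$, we have $\mathbb E_\xi\nabla f_m(x;\xi)=\nabla F_m(x)$ and $\mathbb E_\xi\|\nabla f_m(x;\xi)-\nabla F_m(x)\|^2\le\sigma^2$.

**Assumption 3.** (a) $\frac1M\sum_m\|\nabla F_m(x^*)\|^2\le\zeta_*^2$. (b) For all $x$, $\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le B^2\|\nabla F(x)\|^2+\zeta^2$.

### 3.2 Convergence analysis of SSL

Let $\bar x^R$ be the mean of the global models $x^r$ with $\lfloor R/2\rfloor<r\le R$. Put

$$H:=1+\log_2M,\qquad h_{\max}:=\frac1L\max\Big\{1,\frac{M}{256H}\Big\},$$

$$\Xi(h):=\frac{h\sigma^2}{MK}+\frac{Lh^2\sigma^2}{MKR}+\min\{1,Lh\}\frac{h\zeta_*^2}{M}.$$

**Theorem 1.** *Under Assumptions 1, 2 and 3(a), for every $\mu\ge0$, $R\ge1$ and $0<\tilde\eta\le h_{\max}$,*

$$\mathbb E[F(\bar x^R)-F^*]\lesssim\frac{D^2}{\tilde\eta R}\,e^{-\mu\tilde\eta(R-1)}+H\,\Xi(\tilde\eta).$$

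*The factor $H$ can be dropped when $\tilde\eta\le1/L$.*

**Corollary 1.** *A suitable learning rate gives the following bounds.*

- ***Strongly convex*** *($R\ge2$). Let*
$$\mathcal R_{\rm sc}:=\frac{\sigma^2}{\mu MKR}+\frac{L\sigma^2}{\mu^2MKR^3}+\min\Big\{\frac{\zeta_*^2}{\mu MR},\frac{L\zeta_*^2}{\mu^2MR^2}\Big\}$$
*and $\Lambda:=\ln(e+\mu D^2/\mathcal R_{\rm sc})$, with $\Lambda^2\mathcal R_{\rm sc}:=0$ if $\mathcal R_{\rm sc}=0$. Then*
$$\mathbb E[F(\bar x^R)-F^*]\lesssim H\Lambda^2\mathcal R_{\rm sc}+\frac{HLD^2}{MR}\exp\Big(-\frac{\mu MR}{512HL}\Big).$$
*The last term can be dropped when $MR\ge512H\Lambda L/\mu$.*

- ***General convex.*** *We have $\mathbb E[F(\bar x^R)-F^*]\lesssim H\,\mathcal R_{\rm gc}$, where*
$$\mathcal R_{\rm gc}:=\frac{LD^2}{MR}+\frac{\sigma D}{\sqrt{MKR}}+\frac{(L\sigma^2D^4)^{1/3}}{(MK)^{1/3}R}+\mathcal R_\zeta,\qquad \mathcal R_\zeta:=\min\Big\{\frac{\zeta_*D}{\sqrt{MR}},\frac{(L\zeta_*^2D^4)^{1/3}}{M^{1/3}R^{2/3}}\Big\}.$$

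**Convergence rate.** Compared with (1), the first term gains a factor $M$, the third gains $R^{1/3}$, and the fourth becomes a minimum. In the strongly convex case, the exponent of Li and Lyu gains a factor of order $M/H$, and their second noise term improves from $R^{-2}$ to $R^{-3}$. The next theorem shows that these rates are tight.

**Theorem 2.** *Let $M\ge4$, $K,R\ge1$ and $0\le\mu\le L/12$. Fix any $\eta>0$ and any weights $w_0,\dots,w_R\ge0$ with sum one. Let $\mathcal E$ be the supremum of $\mathbb E[F(\sum_rw_rx^r)-F^*]$ over all problems, in any dimension, with $\mu$-strongly convex local objectives that satisfy Assumptions 1, 2, 3(a) and $\|x^0-x^*\|\le D$. Then:*

- ***Strongly convex:*** $\mathcal E\gtrsim\min\{\mu D^2,\mathcal R_{\rm sc}\}$.
- ***General convex:*** $\mathcal E\gtrsim\min\{LD^2,\mathcal R_{\rm gc}\}$.

Returning $x^0$ gives error at most $LD^2/2$. Hence the best worst-case error in the general convex case is $\min\{LD^2,\mathcal R_{\rm gc}\}$, within a factor $O(\log M)$, for all values of the parameters.

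**Effect of gradient noise.** A natural guess is that the rate of SSL is the rate of RR plus $\sigma D/\sqrt{MKR}$. Theorem 2 refutes this, even for $K=1$. Take $L=D=1$, $\zeta_*=0$ and $\sigma^2=K/(MR)$. The guess is then of order $1/(MR)$, and the third term of $\mathcal R_{\rm gc}$ is $(M/R)^{1/3}$ times as large.

Averaging is also necessary. For the last model $x^R$, the larger third term of (1), capped at $LD^2$, is itself a lower bound (Appendix C.4).

### 3.3 SSL vs FedAvg on heterogeneous data

**Table 1.** General convex rates, without constants, logarithms or the common term $\sigma D/\sqrt{MKR}$.

| Method | Optimization | Further noise term | Heterogeneity |
|---|---|---|---|
| Minibatch SGD | $\frac{LD^2}R$ | none | none |
| FedAvg (Koloskova et al., 2020; Patel et al., 2024) | $\frac{LD^2}R$ | $\frac{(L\sigma^2D^4)^{1/3}}{K^{1/3}R^{2/3}}$ | $\frac{(L\zeta_*^2D^4)^{1/3}}{R^{2/3}}$ |
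| SSL (Li and Lyu, 2023, 2025) | $\frac{LD^2}R$ | $\frac{(L\sigma^2D^4)^{1/3}}{(MK)^{1/3}R^{2/3}}$ | $\frac{(L\zeta_*^2D^4)^{1/3}}{M^{1/3}R^{2/3}}$ |
| RR, $K=1$, $\sigma=0$ (Liu, 2026) | $\frac{LD^2}{MR}$ | not covered | $\mathcal R_\zeta$ |
| **SSL (Theorems 1 and 2)** | $\frac{LD^2}{MR}$ | $\frac{(L\sigma^2D^4)^{1/3}}{(MK)^{1/3}R}$ | $\mathcal R_\zeta$ |

The comparison is at equal computation, not equal training time. The bound (1) is never below that of Minibatch SGD. The tight rate of SSL is smaller than those of both parallel methods, by a factor of up to order $M/\log M$, when $\sigma$ and $\zeta_*$ are small.

## 4 Effect of local steps

By Theorem 2, increasing $K$ can only reduce the noise terms under Assumptions 1–3(a). More is possible when the clients have similar curvature.

**Assumption 4.** For some $\tau\le2L$, every $\nabla(F_m-F_{m'})$ is $\tau$-Lipschitz.

This is automatic with $\tau=2L$. The next assumption is a real restriction, and we use it only in the convex case.

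**Assumption 5.** Every sample loss $f_m(\cdot;\xi)$ is convex and $L$-smooth.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, let $0<\eta\le1/L$, and put $T:=MKR$.*

- ***General convex.*** *Under Assumptions 3(a) and 5, Theorem 1 holds without the second term of $\Xi$. Moreover, if $\tau\tilde\eta\le\frac1{10}\sqrt{M/R}$, then*
$$\mathbb E[F(x^R)-F^*]\lesssim\ln(eT)\Big(\frac{D^2}{\tilde\eta R}+\frac{\tilde\eta\sigma^2}{MK}+\frac{\tilde\eta\zeta_*^2}M\Big).$$

- ***Non-convex.*** *Let Assumption 3(b) hold, $A:=F(x^0)-\inf F<\infty$, and $\omega:=\min\{1,L\tilde\eta/M,L^2\tilde\eta^2/M\}$. There is an absolute constant $c>0$ such that, if $\tau\tilde\eta\le c$ and $B^2\omega\le c$, the successive local iterates $x_0,\dots,x_{T-1}$ satisfy*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\lesssim\frac A{\tilde\eta R}+\frac{L\tilde\eta\sigma^2}{MK}+\omega\zeta^2.$$

**Corollary 2.** *In the general convex setting of Theorem 3 with $M\ge4$, the best worst-case error over constant learning rates and weights is $\min\{LD^2,\mathcal R_\tau\}$, within a factor $O(\ln(eT))$, where*

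$$\mathcal R_\tau:=\frac{LD^2}{MKR}+\min\Big\{\frac{LD^2}{MR},\frac{\tau D^2}{\sqrt{MR}}\Big\}+\frac{\sigma D}{\sqrt{MKR}}+\mathcal R_\zeta.$$

*In the non-convex setting with $B=0$, a suitable learning rate gives a bound of order*

$$\frac{LA}{MKR}+\frac{\tau A}R+\sqrt{\frac{LA\sigma^2}{MKR}}+\min\Big\{\zeta^2,\sqrt{\frac{LA\zeta^2}{MR}},\frac{(L^2\zeta^2A^2)^{1/3}}{M^{1/3}R^{2/3}}\Big\}.$$

Thus many local steps improve the convex optimization term exactly when $\tau\ll L/\sqrt{MR}$. For identical clients both expressions reduce to the rate of $MKR$ steps of SGD, which the earlier guarantees do not recover.

## 5 Conclusion

We determined the worst-case rate of constant-step SSL, up to logarithms, on general convex objectives for any number of rounds, and on strongly convex objectives once $MR$ is sufficiently large compared with $L/\mu$. The tight rate is faster than the earlier guarantee. It is slower than the theory of RR suggests, because gradient noise interacts with the order of the clients.

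---

# Appendix

## A Notations and technical lemmas

### A.1 Notations and basic inequalities

Write $\gamma:=K\eta=\tilde\eta/M$, $\nu:=\eta\sigma^2$ and $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$. An *exact run* uses $\nabla F_m$ in place of the stochastic gradients.

In the convex cases put $b_m:=\nabla F_m(x^*)$ and $G_m(x):=F_m(x)-F_m(x^*)-\langle b_m,x-x^*\rangle$. Then $\sum_mb_m=0$, and each $G_m$ is convex and $L$-smooth with minimum $G_m(x^*)=0$. Hence

$$\frac1M\sum_mG_m=F-F^*,\qquad\|\nabla G_m\|^2\le2LG_m,\qquad G_m(x)\le2G_m(z)+L\|x-z\|^2.\tag{2}$$

If $\sum_mv_m=0$, then $\mathbb E\langle v_{\pi_i},v_{\pi_j}\rangle=-\frac1{M(M-1)}\sum_m\|v_m\|^2\le0$ for $i\ne j$. So for fixed $\lambda_i\ge0$,

$$\mathbb E\Big\|\sum_i\lambda_iv_{\pi_i}\Big\|^2\le\Big(\sum_i\lambda_i^2\Big)\frac1M\sum_m\|v_m\|^2.\tag{3}$$

### A.2 Technical lemmas

**Lemma 1.** *Let the $F_m$ be $\mu$-strongly convex, let $\eta\le1/L$, and fix a client sequence $(m_t)$. A run $(x_t)$ and an exact run $(\hat x_t)$ along this sequence satisfy*

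$$\mathbb E\|x_n-\hat x_n\|^2\le(1-\eta\mu)^{2n}\|x_0-\hat x_0\|^2+n\eta\nu.$$

*The last term doubles for two runs with independent samples, and vanishes for two exact runs. If $x_0=\hat x_0$, then also $\sum_{t<n}\mathbb E\|\nabla F_{m_t}(x_t)-\nabla F_{m_t}(\hat x_t)\|^2\le nL\nu$.*

*Proof.* The map $x\mapsto x-\eta\nabla F_m(x)$ is $(1-\eta\mu)$-Lipschitz. Each noise vector is conditionally centered and adds at most $\eta^2\sigma^2=\eta\nu$ to the mean squared distance. For the last claim, let $u_t$ be the gradient difference. Co-coercivity gives $\|x_t-\hat x_t-\eta u_t\|^2\le\|x_t-\hat x_t\|^2-\frac\eta L\|u_t\|^2$. Add the noise and sum over $t$. ∎

**Lemma 2 (one visit).** *Let $\gamma L\le1$. Consider a visit $y=x_0,\dots,x_K=y^+$ to a client with convex objective $f$, and put $q:=\gamma\|\nabla f(y)\|^2+\nu$. For every $k\le K$ and every fixed $u$,*

$$\mathbb E\|x_k-y\|^2\le2\gamma q,\qquad\mathbb E\|\nabla f(x_k)\|^2\le2q/\gamma,$$

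$$\mathbb E\|y^+-u\|^2\le\|y-u\|^2-2\gamma(f(y)-f(u))+6\gamma q.\tag{4}$$

*Proof.* Along the exact run from $y$, step lengths do not increase, because the update map is nonexpansive. Thus $\|\nabla f(\hat x_k)\|\le\|\nabla f(y)\|$ and $\|\hat x_k-y\|\le\gamma\|\nabla f(y)\|$. Lemma 1 gives $\mathbb E\|x_k-\hat x_k\|^2\le\gamma\nu$, and the first two bounds follow.

By convexity, $\mathbb Ef(x_k)\ge f(y)-\|\nabla f(y)\|\sqrt{2\gamma q}\ge f(y)-\sqrt2\,q$. Insert this in

$$\mathbb E\|x_{k+1}-u\|^2\le\mathbb E\|x_k-u\|^2-2\eta\,\mathbb E[f(x_k)-f(u)]+2\eta^2q/\gamma+\eta\nu.$$

The error terms total at most $(2\sqrt2+3)\eta q\le6\eta q$. Sum over $k$. ∎

**Lemma 3 (after Shamir and Zhang, 2013).** *Suppose $e_l\ge0$ and $\sum_{l=j}^i(a_l-a_j)\le\sum_{l=j}^ie_l$ for all $1\le j\le i$. Then*

$$a_i\le\frac1i\sum_{l=1}^ia_l+\sum_{l=1}^i\frac{2e_l}{i-l+1}.$$

*Proof.* Let $S_k$ be the mean of $a_{i-k+1},\dots,a_i$. Then $S_k-S_{k+1}=\frac{S_k-a_{i-k}}{k+1}\le\frac1{k(k+1)}\sum_{l=i-k}^ie_l$. Sum over $1\le k<i$. The coefficient of $e_l$ is at most $1/\max\{1,i-l\}\le2/(i-l+1)$. ∎

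## B Proofs of Theorem 1

In B.1–B.3 we assume $1/L<\tilde\eta\le h_{\max}$, so that $\gamma LH\le c_0:=1/256$. We consider one round and condition on $x^r$. Let $y_i$ be the model received by client $\pi_i$, so $y_1=x^r$, and put $y_{M+1}:=x^{r+1}$. Define

$$a_i:=\mathbb EF_{\pi_i}(y_i)-F^*,\qquad g_i:=\mathbb EG_{\pi_i}(y_i),\qquad q_i:=\gamma\,\mathbb E\|\nabla F_{\pi_i}(y_i)\|^2+\nu,$$

$$Q_i:=\sum_{j\le i}\frac{q_j}{i-j+1},\qquad\rho_i^2:=\frac1M\sum_m\big\|\mathbb E[y_i\mid\pi_i=m]-\mathbb Ey_i\big\|^2.$$

Let $\bar g$ and $\bar q$ be the means over $i$, and put $\varepsilon:=\gamma\zeta_*^2+\nu$. By (2), and because $a_i-g_i=\mathbb E\langle b_{\pi_i},y_i-\mathbb Ey_i\rangle$,

$$q_i\le4\gamma Lg_i+2\varepsilon,\qquad|a_i-g_i|\le\zeta_*\rho_i.\tag{5}$$

### B.1 Bounding the influence of one client

**Lemma 4.** $\rho_i^2\le147\,H\gamma Q_i$.

*Proof.* By duality, $\rho_i=\mathbb E\langle v_{\pi_i},y_i\rangle$ for some fixed vectors with $\sum_mv_m=0$ and $\frac1M\sum_m\|v_m\|^2\le1$. Put $n_j:=M-j+1$ and $\bar v_j:=\frac1{n_j}\sum_{p\ge j}v_{\pi_p}$. The model $y_i$ depends only on the first $i-1$ visits, and $\bar v_1=0$. Therefore

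$$\rho_i=\mathbb E\langle\bar v_i-\bar v_1,y_i\rangle.$$

Cut $[1,i]$ at each $j$ for which $n_j$ is a power of two. This gives at most $H$ intervals $[j,k]$, each with $n_k\ge n_j/2$. We bound $\mathbb E\langle\bar v_k-\bar v_j,y_i\rangle$ for one such interval.

Let $\hat y_j=y_j,\hat y_{j+1},\dots,\hat y_i$ be the exact run from $y_j$ along the same order, recorded between visits. Put $S_j:=\sum_{l=j}^{i-1}q_l$. Let $\delta_l:=\|\hat y_{l+1}-\hat y_l\|_{\rm rms}$ for $j\le l<i$, and $\delta_l:=0$ otherwise. Apply Cauchy–Schwarz within each visit, and then Lemma 2 and the last claim of Lemma 1:

$$\sum_l\delta_l^2\le2\eta\gamma\Big(\frac{2KS_j}\gamma+(i-j)KL\nu\Big)\le6\gamma S_j.$$

*The noise part.* Since $\bar v_j=\mathbb E[\bar v_k\mid\pi_1,\dots,\pi_{j-1}]$, inequality (3) gives $\mathbb E\|\bar v_k-\bar v_j\|^2\le\mathbb E\|\bar v_k\|^2\le2/n_j$. Lemma 1 gives $\mathbb E\|y_i-\hat y_i\|^2\le(i-j)\gamma\nu\le\gamma S_j$. Hence

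$$\mathbb E\langle\bar v_k-\bar v_j,y_i-\hat y_i\rangle\le\sqrt{2\gamma S_j/n_j}.$$

*The exact part.* We use the identity

$$\bar v_k-\bar v_j=\frac1{n_jn_k}\sum_{j\le l<k}\ \sum_{p\ge k}(v_{\pi_p}-v_{\pi_l}).$$

Exchanging positions $l$ and $p$ preserves the joint law of $(\pi,y_j)$. Let $\hat y'$ be the exact run from $y_j$ along the exchanged order. The distance between the two exact runs can grow only in visits $l$ and $p$, and there by at most the sum of their displacements. Thus

$$\mathbb E\langle v_{\pi_p}-v_{\pi_l},\hat y_i\rangle=\mathbb E\langle v_{\pi_p},\hat y_i-\hat y_i'\rangle\le2\delta_l+2\delta_p.$$

Since $k-j\le n_k$ and $i-j\le n_j$, we obtain

$$\mathbb E\langle\bar v_k-\bar v_j,\hat y_i\rangle\le\frac2{n_j}\sum_l\delta_l\le2\sqrt{6\gamma S_j/n_j}.$$

Each interval therefore contributes at most $7\sqrt{\gamma S_j/n_j}$. By Cauchy–Schwarz, $\rho_i^2\le49H\gamma\sum_jS_j/n_j$, where $j$ runs over the left endpoints. Apart from $n_1=M$, these $n_j$ are distinct powers of two. So the coefficient of $q_l$ in the sum is at most $3/n_l\le3/(i-l+1)$. ∎

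### B.2 Finding the recursion

**Lemma 5.** *We have*

$$\mathbb E\|x^{r+1}-x^*\|^2\le\|x^r-x^*\|^2-\tilde\eta\bar g+54\tilde\eta H\varepsilon,\qquad g_M+Q_M+\bar q\lesssim\bar g+H\varepsilon.$$

*Proof.* Lemma 4 and (5) give $|a_i-g_i|\le7H\varepsilon+7Q_i$. Also $\frac1M\sum_iQ_i\le H\bar q\le4c_0\bar g+2H\varepsilon$. Hence

$$\frac1M\sum_i|a_i-g_i|\le28c_0\bar g+21H\varepsilon.\tag{6}$$

Sum (4) over the round with $u=x^*$. The mean squared distance changes by at most

$$-2\gamma\sum_ia_i+6\tilde\eta\bar q\le\tilde\eta\big(-(2-80c_0)\bar g+54H\varepsilon\big),$$

which proves the first claim.

Next, sum (4) over visits $j,\dots,i$ with $u=y_j$. For $l\ge j$, the pairs $(\pi_l,y_j)$ and $(\pi_j,y_j)$ have the same law. So $\sum_{l=j}^i(a_l-a_j)\le3\sum_{l=j}^iq_l$. Lemma 3 gives $a_i\le\frac1i\sum_{l\le i}a_l+6Q_i$. With (6) and $g_l\ge0$, this yields

$$g_i\le\frac Mi(2\bar g+21H\varepsilon)+13Q_i+7H\varepsilon.$$

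Let $\Psi:=\max_i ig_i/M$. Since $\sum_{j\le i}\frac1{j(i-j+1)}\le\frac{2H}i$, (5) implies $\frac iMQ_i\le8c_0\Psi+2H\varepsilon$. Therefore

$$\Psi\le2\bar g+104c_0\Psi+54H\varepsilon,$$

and so $\Psi\le4\bar g+108H\varepsilon$. Taking $i=M$ bounds $g_M$ and $Q_M$, and (5) bounds $\bar q$. ∎

### B.3 Leaving one client out

For each $m$, let $z^m$ be the endpoint of a round that starts at $x^r$, follows $\pi$ with client $m$ omitted, and uses fresh samples. Put $\Delta^m:=x^{r+1}-z^m$.

**Lemma 6.** *We have*

$$\frac1M\sum_m\mathbb EG_m(z^m)=g_M,\qquad\frac LM\sum_m\|\mathbb E\Delta^m\|^2\lesssim Q_M,\qquad\frac1M\sum_m\mathbb E\|\Delta^m\|^2\le4\gamma\bar q+6\tilde\eta\nu.$$

*Proof.* The law of $z^m$ is that of $y_M$ given $\pi_M=m$. This proves the first claim. It also gives

$$\mathbb E\Delta^m=\mathbb E[y_{M+1}-y_M]+\big(\mathbb Ey_M-\mathbb E[y_M\mid\pi_M=m]\big).$$

So $\frac1M\sum_m\|\mathbb E\Delta^m\|^2\le4\gamma q_M+2\rho_M^2$ by Lemma 2. The second claim follows from Lemma 4, $q_M\le Q_M$ and $\gamma LH\le c_0$.

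For the third, condition on $\pi$ and let $\pi_j=m$. By Lemma 1, the mean squared distance between the two runs is at most $2\tilde\eta\nu$ before visit $j$. That visit moves only the true run, and the later visits add at most $2\tilde\eta\nu$. Thus $\mathbb E[\|\Delta^m\|^2\mid\pi]\le2\,\mathbb E[\|y_{j+1}-y_j\|^2\mid\pi]+6\tilde\eta\nu$. Average over $m$ and $\pi$, and use Lemma 2. ∎

### B.4 Small learning rates

**Lemma 7.** *Let $\tilde\eta\le1/L$ and $\varepsilon':=\nu+L\gamma^2M\zeta_*^2$. Conditionally on $x^r$, there is a number $\Gamma\ge0$ such that*

$$\mathbb E\|x^{r+1}-x^*\|^2\le\|x^r-x^*\|^2-2\tilde\eta\Gamma+2\tilde\eta\varepsilon',\qquad\mathbb EF(x^{r+1})-F^*\le8\Gamma+3\varepsilon'.$$

*Proof.* Let $x_0,\dots,x_{MK}$ be the iterates of the round, and let $m_t$ be the client that updates $x_t$. Put $\Gamma:=\frac1{MK}\sum_{t<MK}\mathbb EG_{m_t}(x_t)$, $u_t:=\nabla G_{m_t}(x_t)$ and $P_t:=\eta\sum_{s<t}b_{m_s}$. Then $P_0=P_{MK}=0$, and $\mathbb E\|P_t\|^2\le\gamma^2M\zeta_*^2$ by (3).

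The sequence $v_t:=x_t+P_t-x^*$ moves by $-\eta u_t$ plus centered noise. We have

$$\langle u_t,x_t-x^*\rangle\ge G_{m_t}(x_t)+\tfrac1{2L}\|u_t\|^2,\qquad-2\langle u_t,P_t\rangle\le\tfrac1{2L}\|u_t\|^2+2L\|P_t\|^2,\qquad\eta\le\tfrac1{2L}.$$

Together these give $\mathbb E\|v_{t+1}\|^2\le\mathbb E\|v_t\|^2-2\eta\,\mathbb EG_{m_t}(x_t)+2\eta\varepsilon'$. Summing proves the first claim.

Next, $x^{r+1}-x_t$ equals $P_t-\eta\sum_{s\ge t}u_s$ plus a sum of centered noise terms. Hence

$$L\,\mathbb E\|x^{r+1}-x_t\|^2\le3L(\gamma^2M\zeta_*^2+2L\tilde\eta^2\Gamma+\tilde\eta\nu)\le6\Gamma+3\varepsilon'.$$

Now average $G_{m_t}(x^{r+1})\le2G_{m_t}(x_t)+L\|x^{r+1}-x_t\|^2$ over $t$. ∎

### B.5 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $r_0:=\lfloor R/2\rfloor$, and let $\operatorname{avg}_r$ denote the mean over the rounds $r_0\le r<R$. A subscript $r$ marks the quantities of round $r$.

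Suppose first that $\tilde\eta>1/L$. By (2) and convexity,

$$F(\bar x^R)-F^*\le\frac1M\sum_m\Big(2\operatorname{avg}_rG_m(z_r^m)+L\|\operatorname{avg}_r\Delta_r^m\|^2\Big).$$

The vectors $\Delta_r^m-\mathbb E[\Delta_r^m\mid x^r]$ are martingale differences in $r$, and there are at least $R/2$ of them. So

$$\mathbb E\|\operatorname{avg}_r\Delta_r^m\|^2\le2\operatorname{avg}_r\mathbb E\big\|\mathbb E[\Delta_r^m\mid x^r]\big\|^2+\frac4R\operatorname{avg}_r\mathbb E\|\Delta_r^m\|^2.$$

Lemmas 5 and 6 now give

$$\mathbb E[F(\bar x^R)-F^*]\lesssim\operatorname{avg}_r\mathbb E\bar g_r+H\varepsilon+\frac{L\tilde\eta\nu}R.$$

In this range $\Xi(\tilde\eta)=\varepsilon+L\tilde\eta\nu/R$. Telescoping Lemma 5 therefore yields, with $\mathcal N:=H\,\Xi(\tilde\eta)$,

$$\mathbb E[F(\bar x^R)-F^*]\lesssim\frac{\mathbb E\|x^{r_0}-x^*\|^2}{\tilde\eta R}+\mathcal N.\tag{7}$$

If instead $\tilde\eta\le1/L$, then $\varepsilon'\le\Xi(\tilde\eta)$. Lemma 7 and Jensen's inequality give (7) with $\mathcal N:=\Xi(\tilde\eta)$.

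Finally, let $\hat x^r$ be the exact run started at $x^*$ with the same permutations. Lemma 5 or 7, applied to this run, gives $\mathbb E\|\hat x^{r_0}-x^*\|^2\lesssim r_0\tilde\eta\mathcal N$. Lemma 1 gives $\mathbb E\|x^{r_0}-\hat x^{r_0}\|^2\le e^{-2\mu\tilde\eta r_0}D^2+r_0\tilde\eta\nu$. Insert both in (7) and use $2r_0\ge R-1$. ∎

*Proof of Corollary 1.* In the strongly convex case, $\mathcal R_{\rm sc}=\Xi(1/(\mu R))$. Take $\tilde\eta=\min\{h_{\max},2\Lambda/(\mu R)\}$, so that $\Xi(\tilde\eta)\le4\Lambda^2\mathcal R_{\rm sc}$. If the second value is the minimum, the first term of Theorem 1 is at most $\mu D^2e^{-\Lambda}\le\mathcal R_{\rm sc}$. Otherwise use $h_{\max}\ge M/(256HL)$.

In the general convex case define

$$h_1:=\frac D\sigma\sqrt{\frac{MK}R},\quad h_2:=\Big(\frac{D^2MK}{L\sigma^2}\Big)^{1/3},\quad h_3:=\max\Big\{\frac D{\zeta_*}\sqrt{\frac MR},\Big(\frac{D^2M}{L\zeta_*^2R}\Big)^{1/3}\Big\},$$

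with $1/0=\infty$. The $i$-th term of $\Xi(h)$ is nondecreasing, and it equals $D^2/(hR)$ at $h=h_i$. The three values $D^2/(h_iR)$ are the last three terms of $\mathcal R_{\rm gc}$. Take $\tilde\eta=\min\{h_{\max},h_1,h_2,h_3\}$. ∎

## C Proofs of Theorem 2

Every problem below has $x^*=0$ and $F^*=0$. A bar denotes the average over the global models with weights $w_r$.

### C.1 The optimization terms

**Lemma 8.** *(a) If $\eta\ge3/L$, then $\mathcal E\gtrsim LD^2$. (b) If $\lambda\in[\mu,L]$ and $\lambda\tilde\eta R\le1/2$, then $\mathcal E\ge\lambda D^2/8$.*

*Proof.* (a) Put $a:=(\eta L-1)/2\ge1$. Give every client, without noise, the objective

$$\frac{1+a}{2\eta}u^2+\frac{1+2a}{2\eta}\max\{v,0\}^2+\frac{1+a/2}{2\eta}\min\{v,0\}^2.$$

All its curvatures lie in $[L/4,L]$. Start at $\frac D{\sqrt2}(1,1)$. After $t$ steps the model is $\frac{a^tD}{\sqrt2}(1,1)$ for even $t$ and $\frac{a^tD}{\sqrt2}(-1,-2)$ for odd $t$. Thus $3u-2v\ge D/\sqrt2$ at every iterate, and $\|\bar x\|^2\ge D^2/26$.

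(b) Take $F_m(x)=\lambda x^2/2$, no noise, and $x^0=D$. Every iterate is at least $(1-\lambda\tilde\eta R)D\ge D/2$. ∎

In Lemmas 9–11 we assume $\eta<3/L$.

**Lemma 9.** *Let $\mu=0$ and $0<\ell\le L/3$. Then $\mathcal E\gtrsim\ell D^2/(MR)$, on a noiseless problem that satisfies Assumption 4 with $\tau=\ell/\sqrt{MR}$.*

*Proof.* Put $\theta:=1/(2\sqrt{MR})$, and take the two lines through the origin of $\mathbb R^2$ at angles $\pm\theta$. Assign $\lfloor M/2\rfloor$ clients to one line and the rest to the other. Let $F_m$ be $\ell/2$ times the squared distance to the line of client $m$. The two Hessians differ by $\ell\sin2\theta\le\ell/\sqrt{MR}$ in norm. Start at $(D,0)$.

Since $\eta\ell\le1$, a visit moves the model along the segment to its projection on a line. This preserves the cone $\{(u,v):|v|\le u\tan\theta\}$. It also preserves the component along that line, so it multiplies the norm by at least $\cos2\theta$. As $(\cos2\theta)^{MR}\ge1-2MR\theta^2=1/2$, every global model has $u\ge\frac D2\cos\theta\ge D/4$. Finally, $F(u,v)\ge\frac\ell3u^2\sin^2\theta$. ∎

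### C.2 The stochasticity and heterogeneity terms

**Lemma 10.** *For every positive $\ell\in[2\mu,L/6]$,*

$$\mathcal E\gtrsim\min\Big\{\ell D^2,\ \nu+\min\{1,\ell\tilde\eta\}\min\{\gamma,1/\ell\}\,\zeta_*^2\Big\}.$$

*Proof.* Define $\psi$ on $\mathbb R$ by $\psi(0)=0$ and $\psi'(x)=\ell(x-|x|/2)$. Its curvature lies in $[\ell/2,3\ell/2]$. We use two problems with $F=\psi$. In both, with $\alpha:=\eta\ell\le1/2$, the local iterates satisfy

$$x_{t+1}=(1-\alpha)x_t+\tfrac\alpha2|x_t|-\eta e_t,\qquad\mathbb Ee_t=0.\tag{8}$$

Continue the run indefinitely. Suppose that, for some integer $1\le n\le1/\alpha$, every $n$ consecutive steps satisfy $\eta\,\mathbb E|\sum_se_s|\ge\theta$. By (8),

$$\eta\Big|\sum_{s=t}^{t+n-1}e_s\Big|\le|x_t|+|x_{t+n}|+\frac{3\alpha}2\sum_{s=t}^{t+n-1}|x_s|.$$

Summing over $n$ consecutive values of $t$ gives $\sum_{s=t}^{t+2n-1}\mathbb E|x_s|\ge\frac25n\theta$.

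Start at $a:=\min\{D,\theta/160\}$. We have $(1-\alpha)^{2n}\ge\max\{1-2\alpha n,1/16\}$. So if $\mathbb Ex_t\ge a$, then (8) gives

$$\mathbb Ex_{t+2n}\ge(1-2\alpha n)a+\frac{\alpha n\theta}{80}\ge a.$$

Thus $\mathbb Ex_t\ge a$ at multiples of $2n$, and $\mathbb Ex_t\ge a/16$ at all times. It follows that

$$\mathcal E\ge\tfrac\ell4(\mathbb E\bar x)^2\gtrsim\ell\min\{D^2,\theta^2\}.$$

*Stochasticity.* Take $f_m(x;\xi)=\psi(x)+\sigma\xi x$ with $\xi$ a uniform sign, and $n=\lfloor1/\alpha\rfloor$. Khintchine's inequality states that $\mathbb E|\sum_ic_i\xi_i|\ge\|c\|/\sqrt2$ for independent uniform signs. It allows $\theta=\eta\sigma\sqrt{n/2}$, so $\ell\theta^2\ge\nu/4$.

*Heterogeneity.* Take $F_m(x)=\psi(x)+\zeta_*s_mx$ without noise. Here $\lfloor M/2\rfloor$ of the $s_m$ equal $1$, equally many equal $-1$, and any remaining one is $0$. Let $n=\min\{\lfloor1/\alpha\rfloor,K\lfloor M/4\rfloor\}$.

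A window of $n$ steps meets at most two rounds, whose contributions are independent and centered. By Jensen's inequality we may keep only a round that contains at least $n/2$ of the steps. Its contribution is $\zeta_*\sum_{i\in I}\lambda_is_{\pi_i}$, where $\lambda_i\ge0$, $\sum_i\lambda_i\ge n/2$ and $|I|\le\lceil n/K\rceil+1\le M/2$.

Pair each $i\in I$ with a distinct position $i'\notin I$. Exchanging each pair independently with probability $1/2$ preserves the law of $\pi$. Given $\pi$, the exchanged sum is a constant plus a symmetric sum of signs, and removing the constant cannot increase its mean absolute value. Khintchine's and Jensen's inequalities give

$$\mathbb E\Big|\sum_i\lambda_is_{\pi_i}\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_i\lambda_i^2(s_{\pi_i}-s_{\pi_{i'}})^2\Big)^{1/2}\ge\frac{\|\lambda\|}{2\sqrt2}\,\mathbb E|s_{\pi_1}-s_{\pi_2}|.$$

The last expectation is at least $\frac12\mathbb E(s_{\pi_1}-s_{\pi_2})^2\ge\mathbb Es_{\pi_1}^2\ge\frac12$. Also $\|\lambda\|^2\ge n^2/(4|I|)\gtrsim n\min\{n,K\}$ and $\eta n\ge\frac18\min\{1/\ell,\tilde\eta\}$. So we may take $\ell\theta^2\gtrsim\min\{1,\ell\tilde\eta\}\min\{\gamma,1/\ell\}\zeta_*^2$. ∎

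### C.3 The new noise term

**Lemma 11.** *Let $\sigma>0$, and read $1/\mu=\infty$ when $\mu=0$. Then*

$$\mathcal E\gtrsim Lw_0^2D^2+L\nu\min\{\tilde\eta,1/\mu\}\sum_{r\ge1}w_r^2\gtrsim\min\Big\{LD^2,\frac{L\nu\min\{\tilde\eta,1/\mu\}}R\Big\}.$$

*Proof. The objectives.* Put $\ell:=L/12$. Use one coordinate $z$, and one coordinate $u_S$ for each set $S$ of $\lfloor M/2\rfloor$ clients. Define

$$F_m(z,u):=\frac\ell2z^2+\frac\ell2\sum_{S\ni m}u_S^2+\frac\mu2\sum_{S\not\ni m}u_S^2.$$

Every $F_m$ is minimized at $0$, and $F\ge\frac\ell2z^2+\frac\ell6\|u\|^2$. Start at $z=D$, $u=0$.

*The noise.* A *history* $\mathsf h$ lists the client and the sampled sign of every step taken so far. After history $\mathsf h$, we want client $m$ to have gradient noise $\xi\,p(\mathsf h,m)$, where $\xi$ is a uniform sign and

$$p(\mathsf h,m):=\epsilon(\mathsf h,m)\,\mathbf e_z+\frac\sigma4\,\mathbf e_S.$$

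Here $\mathbf e_z$ and $\mathbf e_S$ are coordinate vectors. The second summand is included only during the last $\lceil M/2\rceil$ visits of a round, and $S$ is the set of the first $\lfloor M/2\rfloor$ clients of that round.

The step produces $z=(1-\eta\ell)z(\mathsf h)\mp\eta\,\epsilon(\mathsf h,m)$. Choose the numbers $\epsilon(\mathsf h,m)\in(0,\sigma/12]$ one at a time, in order of the length of $\mathsf h$, so that these two values differ from all values of $z$ produced earlier. Each choice has only finitely many forbidden values. The finitely many histories of length at most $MKR$ then lead to distinct models $x(\mathsf h)$.

*The sample losses.* Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and has $|\chi'|\le2$. Choose $\varrho>0$ so that the balls of radius $\varrho$ around the points $x(\mathsf h)$ are disjoint. Put

$$\phi_m(x):=\sum_{\mathsf h}\chi\Big(\frac{\|x-x(\mathsf h)\|}\varrho\Big)\langle p(\mathsf h,m),x-x(\mathsf h)\rangle,$$

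where the sum is over the histories after which $m$ can act. Then $\nabla\phi_m(x(\mathsf h))=p(\mathsf h,m)$, and $\|\nabla\phi_m\|\le3\max\|p\|\le\sigma$ everywhere. So the losses $f_m(x;\xi):=F_m(x)+\xi\phi_m(x)$ satisfy Assumption 2 and produce the desired noise.

*The error.* The noise is centered, so $\mathbb Ez^r\ge0$ for all $r$, and $\mathbb E\bar z\ge w_0D$.

Now condition on all permutations. Then $\bar u=-\sum_t\xi_t\kappa_t\mathbf e_{S(t)}$, with fixed sets $S(t)$ and fixed $\kappa_t\ge0$, where $t$ runs over the steps that include the second summand. Suppose that step $t$ is followed by $k$ more steps in the round ending at $x^r$. The clients of those steps lie outside $S(t)$, and later rounds contribute nonnegative amounts. Hence $\kappa_t\ge w_r\frac{\eta\sigma}4(1-\eta\mu)^k$. The signs are independent, so

$$\mathbb E\|\bar u\|^2\ge\frac{\eta^2\sigma^2}{16}\sum_{r\ge1}w_r^2\sum_{0\le k<MK/2}(1-\eta\mu)^{2k}\gtrsim\nu\min\{\tilde\eta,1/\mu\}\sum_{r\ge1}w_r^2.$$

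This proves the first inequality. For the second, either $w_0\ge1/2$ or $\sum_{r\ge1}w_r^2\ge1/(4R)$. ∎

### C.4 Proof of Theorem 2

We claim that for every $h>0$ with $12\mu hR\le1$,

$$\mathcal E\gtrsim\min\Big\{LD^2,\frac{D^2}{hR},\Xi(h)\Big\}.\tag{9}$$

If $\eta\ge3/L$, use Lemma 8(a). If $\tilde\eta\le h$, use Lemma 8(b) with $\lambda=\min\{L,1/(2hR)\}$.

Otherwise, apply Lemma 10 with $\ell=\frac16\min\{L,1/h\}\ge2\mu$. Here $\ell D^2\gtrsim\min\{LD^2,D^2/(hR)\}$, and

$$\nu\ge\frac{h\sigma^2}{MK},\qquad\min\{1,\ell\tilde\eta\}\ge\tfrac16\min\{1,Lh\},\qquad\min\{\gamma,1/\ell\}\ge\frac hM.$$

This accounts for the first and third terms of $\Xi(h)$. Lemma 11 accounts for the second, because $\min\{\tilde\eta,1/\mu\}\ge h$. So (9) holds.

In the strongly convex case take $h=1/(12\mu R)$, for which $\Xi(h)\ge\mathcal R_{\rm sc}/144$. In the general convex case, apply (9) to each finite one of $h_1,h_2,h_3$. This gives the last three terms of $\mathcal R_{\rm gc}$, each capped at $LD^2$. Lemmas 8(a) and 9, with $\ell=L/3$, give the first term. ∎

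If $w_R=1$, the first inequality of Lemma 11 multiplies the second term of $\Xi$ in (9) by $R$. Taking $h=h_2R^{-1/3}$ then proves the statement about the last model in Section 3.2.

## D Proofs of Theorem 3

Let $x_0,\dots,x_T$ be all local iterates, and let $m_t$ be the client that updates $x_t$. Put $\Phi_m:=F_m-F$. Then $\sum_m\Phi_m=0$, and each $\nabla\Phi_m$ is $\tau$-Lipschitz.

### D.1 General convex case

Under Assumption 5, every stochastic gradient step is nonexpansive. In Lemma 6, let the run that omits $m=\pi_j$ reuse the samples of the true run. The law of $z^m$ is unchanged, and now $\|\Delta^m\|\le\|y_{j+1}-y_j\|$. This removes the term $6\tilde\eta\nu$, which was the only source of the second term of $\Xi$.

For the second claim, put $X:=\max_{t\le T}\|x_t-x^*\|_{\rm rms}$ and $Z:=\zeta_*+\tau X$.

*Bounding the sampling bias.* Let $x'$ be the run with positions $i$ and $j$ of one round exchanged. It uses independent samples in these two visits and the same samples elsewhere. The distance $d_t:=\|x_t-x_t'\|_{\rm rms}$ can grow only in those $2K$ steps. There, Assumption 4 gives

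$$d_{t+1}^2\le(d_t+2\eta Z)^2+2\eta\nu.$$

By induction, the distance after $k$ such steps is at most $2k\eta Z+\sqrt{2k\eta\nu}$. So $d_s\le4\gamma Z+2\sqrt{\gamma\nu}$ for all $s$. Since $\|\nabla\Phi_m(x)\|\le\|b_m\|+\tau\|x-x^*\|$,

$$\big|\mathbb E[\Phi_{\pi_i}(x_s)-\Phi_{\pi_j}(x_s)]\big|=\big|\mathbb E[\Phi_{\pi_i}(x_s)-\Phi_{\pi_i}(x_s')]\big|\le Zd_s\le5\gamma Z^2+\nu.$$

Averaging over $j$ gives $|\mathbb E\Phi_{m_t}(x_s)|\le5\gamma Z^2+\nu$ for all $s$ and $t$.

*Finding the recursion.* For $f=F_{m_t}$, convexity and smoothness give

$$f(x_{t+1})-f(u)\le\langle\nabla f(x_t),x_{t+1}-u\rangle+\tfrac L2\|x_{t+1}-x_t\|^2.$$

Substitute $\nabla f(x_t)=(x_t-x_{t+1})/\eta-e_t$, where $e_t$ is the noise. If $u$ is determined before step $t$, then $-\mathbb E\langle e_t,x_{t+1}-u\rangle=\eta\,\mathbb E\|e_t\|^2\le\nu$. Put $\beta:=10\gamma Z^2+3\nu$. For $u=x^*$, or $u=x_j$ with $j\le t$, the bias bound and $\eta\le1/L$ yield

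$$\mathbb E\|x_{t+1}-u\|^2\le\mathbb E\|x_t-u\|^2-2\eta\,\mathbb E[F(x_{t+1})-F(u)]+2\eta\beta.\tag{10}$$

With $u=x^*$ this gives $X^2\le D^2+2\eta T\beta$. The learning rate condition says that $\gamma\tau^2\eta T\le1/100$. Therefore

$$\beta\le20\gamma\zeta_*^2+3\nu+20\gamma\tau^2X^2\le20\gamma\zeta_*^2+3\nu+\frac{D^2}{5\eta T}+\frac25\beta,$$

and $\beta\lesssim\gamma\zeta_*^2+\nu+D^2/(\eta T)$.

Let $a_t:=\mathbb EF(x_t)-F^*$. Summing (10) gives $\frac1T\sum_{t=1}^Ta_t\le\frac{D^2}{2\eta T}+\beta$ and $\sum_{t=j}^T(a_t-a_j)\le(T-j)\beta$. Lemma 3 completes the proof. ∎

### D.2 Non-convex case

Let $x_{[t]}$ be the global model at the start of the round containing step $t$. Put $v_t:=\nabla\Phi_{m_t}(x_{[t]})$ and $S_t:=\eta\sum_{s<t}v_s$. Let $\Gamma$, $V$ and $W$ be the means over $t<T$ of $\mathbb E\|\nabla F(x_t)\|^2$, $\mathbb E\|v_t\|^2$ and $\mathbb E\|x_t-x_{[t]}\|^2$, respectively. We take $c\le1/8$. The hidden constants do not depend on $c$.

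*Bounding the client drift.* Complete rounds contribute nothing to $S_t$. So by (3), the mean of $\mathbb E\|S_t\|^2$ is at most $\gamma^2MV$. Split each stochastic gradient into $v_t$, $\nabla F(x_t)$, $\nabla\Phi_{m_t}(x_t)-v_t$ and noise. This gives the first inequality below, and Assumption 3(b) at $x_t$ gives the second:

$$W\le4(\gamma^2MV+\tilde\eta^2\Gamma+\tilde\eta^2\tau^2W+\tilde\eta\nu),\qquad V\le2B^2\Gamma+2\zeta^2+2\tau^2W.$$

Hence $\tau^2W\le8(\tau^2\gamma^2MV+c^2\Gamma+c\tau\nu)$. From $\tau\le2L$ and $\tau\tilde\eta\le c$ we have $\tau^2\gamma^2M\le\min\{c^2,4\omega\}$. It follows that

$$V\lesssim(B^2+c^2)\Gamma+\zeta^2+L\nu,\qquad\tau^2W\lesssim\omega V+c^2\Gamma+L\nu.\tag{11}$$

*A virtual sequence.* Define $P_0:=0$ and $P_{t+1}:=(1-\eta L)P_t+\eta v_t$. The numbers $k_s:=\eta L(1-\eta L)^{s-1}$, $s\ge1$, are nonnegative with sum one. By induction,

$$LP_t=\sum_{s<t}k_{t-s}v_s,\qquad P_t=S_t-\sum_{s<t}k_{t-s}S_s.$$

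Let $\Pi$ be the mean of $L^2\mathbb E\|P_t\|^2$. The vector $v_s$ is constant during a visit, and $\mathbb E\langle v_s,v_{s'}\rangle\le0$ for different visits. Each visit has total weight at most $\min\{1,L\gamma\}$ in the first formula, so $\Pi\le\min\{1,L\gamma\}V$. The second formula gives $\Pi\le4L^2\gamma^2MV$. Thus $\Pi\le4\omega V$.

*Finding the recursion.* The sequence $z_t:=x_t+P_t$ moves by $-\eta(\nabla F(z_t)+u_t)$ plus centered noise, where

$$u_t:=\nabla F(x_t)-\nabla F(z_t)+\nabla\Phi_{m_t}(x_t)-v_t+LP_t,\qquad\|u_t\|\le2L\|P_t\|+\tau\|x_t-x_{[t]}\|.$$

Smoothness and $\eta\le1/L$ give

$$\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\frac\eta2\mathbb E\|\nabla F(z_t)\|^2+\frac\eta2\mathbb E\|u_t\|^2+\frac{\eta L\nu}2.$$

Sum over $t$, and use $\|\nabla F(x_t)\|\le\|\nabla F(z_t)\|+L\|P_t\|$. With (11) and $B^2\omega\le c$, we obtain

$$\Gamma\lesssim\frac A{\eta T}+L\nu+\Pi+\tau^2W\lesssim\frac A{\eta T}+L\nu+\omega\zeta^2+c\,\Gamma.$$

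For a small enough absolute constant $c$, the last term can be absorbed on the left. ∎

### D.3 Proof of Corollary 2

For the convex upper bound, put $h_\tau:=\min\{MK/L,\sqrt{M/R}/(10\tau)\}$ and $\tilde\eta:=\min\{\max\{h_{\max},h_\tau\},h_1,h_3\}$. Then $D^2/(\tilde\eta R)\lesssim H\mathcal R_\tau$, and the first and third terms of $\Xi(\tilde\eta)$ are at most $\mathcal R_\tau$. If $\tilde\eta\le h_{\max}$, use the first convex claim of Theorem 3. Otherwise $1/L<\tilde\eta\le h_\tau$, and the second claim applies.

For the lower bound, the problems of Lemmas 8 and 10 satisfy Assumption 5, and Assumption 4 with $\tau=0$. So (9) holds without the second term of $\Xi$, which gives the last two terms of $\mathcal R_\tau$. By Lemma 8(a) we may assume $\eta<3/L$. Then Lemma 8(b) with $\lambda=L/(6T)$ gives the first term, and Lemma 9 with $\ell=\min\{L/3,\tau\sqrt{MR}\}$ gives the second.

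In the non-convex case, bound $\omega$ by any one of its three expressions. Take the largest $\tilde\eta\le\min\{MK/L,c/\tau\}$ at which each error term that grows with $\tilde\eta$ is at most $A/(\tilde\eta R)$. The best of the three choices gives the stated bound. ∎

## E Related work and limitations

**Sources of the techniques.**

- Exchanging positions of a permutation is due to Nagaraj et al. (2019). Liu (2026) combined it with self-bounding to reach large learning rates.
- Lemma 5 closes a harmonic recursion in the same way as Chen and Zhang (2026).
- Leaving one client out follows the stability arguments of Bousquet and Elisseeff (2002) and Hardt et al. (2016).
- The shifted iterates of Lemma 7 follow Mishchenko et al. (2020). That lemma covers, up to constants, the range already treated by Li and Lyu.
- Nearly parallel rank-one quadratics appear in Evron et al. (2022) and Patel et al. (2024).
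- Piecewise quadratic lower bounds appear in Rajput et al. (2020), Glasgow et al. (2022), Cha et al. (2023), Li and Lyu (2025) and Liu (2026).
- Patel et al. (2026) control heterogeneity through the distance to the optimum, as we do in D.1. Their lower bound for FedAvg contains the analogous term $\min\{L/R,\tau/\sqrt R\}D^2$.
- Section D.2 uses a damped version of the virtual iterates of Stich and Karimireddy (2020).

We believe that the treatment of model-dependent noise, in Lemmas 4, 6 and 11, is new.

**Limitations.** The lower bounds concern SSL with a constant learning rate and a fixed weighted average of the global models. The hard problem may depend on the learning rate. The problem in Lemma 11 has dimension exponential in $M$ and irregular sample losses, and Theorem 3 shows that its term disappears for convex $L$-smooth sample losses. We have not optimized constants or logarithms. We do not determine the strongly convex rate when $MR\lesssim H\Lambda L/\mu$ or $\mathcal R_{\rm sc}>\mu D^2$. The non-convex bound concerns the local iterates, improves the earlier rate for $B=0$ only when $\tau\ll L$, and has no matching lower bound here. We report no experiments.
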